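# Point Interactions and Rank-One Collapse in Trace-Ratio Learning on Anchor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what the semi-supervised model FSSMSC of Ling, Bao, Song and Shi computes when its anchor graph is refined and the labeled set stays fixed. For data on a $d$-dimensional manifold and a vanishing coupling weight, the labels survive in the limit exactly when $d\le3$. The embedding then converges, along subsequences, to eigenfunctions of a Laplacian with point interactions at the labeled samples, whose $k$ lowest eigenvalues sum to zero. When $d\ge4$, only spikes and source-free eigenfunctions remain. We further prove that, for $d\ge3$, learning the graph jointly with the embedding forces the labeled samples of all $k$ classes onto one line, at an explicit rate and without any genericity assumption. An exactly solvable example shows that joint learning is the cause: there the two-stage method keeps two equally strong directions and coincides with Poisson learning.

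## 1 Introduction

Landmark-based methods make graph-based learning affordable by propagating labels over $m$ landmarks instead of $n$ samples [2, 3]. The FSSMSC model [1] has two unusual features. The labels enter only through a trace ratio, which rewards the separation of cannot-link pairs under an orthogonality constraint. In addition, the anchor graph is optimized together with the embedding.

The theory in [1] concerns the solver and leaves the minimizers undescribed. It is natural to ask what they become as more landmarks are used. Classical Laplace learning forgets finitely many labels in every dimension $d\ge2$ [4]. Does the trace ratio remember them, and what does joint learning change?

The answer comes from reading the optimal ratio as the strength of an attractive potential placed at the labeled samples. Such a shrinking potential normally has a nontrivial limit only if its strength is tuned precisely. Optimality of the ratio forces $k$ eigenvalues to sum to zero, and this performs the tuning automatically.

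Our contributions are as follows:

- We identify the continuum limits of global minimizers and show that the critical dimension is four (Theorem 1). The required properties of the learned graph are derived from the model.
- We prove that joint learning reduces the labeled embedding to rank one (Theorem 2), and we describe the resulting limit (Theorem 3).
- We show by an exact ablation that the collapse can fail without joint learning (Proposition 1).

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j$ for the $j$-th largest singular value, and $T[a]=a^\top Ta$. Positive constants $c,C$ may change between lines and do not depend on $h,n,\beta$. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Related Work

### 2.1 Trace Ratios and Anchor Graphs

The reduction of a trace ratio to a sum of eigenvalues is standard [5]. Trace ratios are compared with Fisher's criterion in [6], and their preference for directions of small variance is discussed in [7]. Constrained clustering by a generalized eigenproblem, which uses a different normalization, is studied in [8]. Consistency of an unsupervised anchor method is proved in [9]. The link between locality-regularized codes and Delaunay geometry [10] motivates our Lemma 2.

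### 2.2 Continuum Limits with Few Labels

Finitely many labels are retained by $p$-Laplacian regularization when $p>d$ and the graph is suitably scaled [11], and by the $\alpha$-th power of the Laplacian when $\alpha>d/2$ [12]. Our threshold equals the one for $\alpha=2$, although the model uses only the first power. Poisson learning [13] prescribes sources at the labels, and its continuum limit is established in [14]. Orthogonality is combined with fixed label values in [15].

In these works the graph is given, and either the label values or the sources are prescribed. Here all three are unknowns. We know of no earlier continuum limit for a semi-supervised trace ratio.

### 2.3 Point Interactions

Point interactions go back to Berezin and Faddeev [16]. Their existence only for $d\le3$, their resolvent formula, and their approximation by tuned potentials are classical [17, 18]. What is new here is that a learning objective selects one by itself.

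## 3 Methodology

**Table 1.** Main notations

| Notation | Description |
|---|---|
| $n,\ m,\ \ell,\ k$ | Numbers of samples, landmarks, labeled samples and classes |
| $d,\ h$ | Intrinsic dimension and landmark spacing |
| $Z=[z_1,\dots,z_n],\ Z_\ell$ | Anchor graph and its labeled columns |
| $A\in\mathbb R^{k\times m}$ | Embedding of the landmarks |
| $f_i=Az_i,\ F_\ell=AZ_\ell$ | Embeddings of a sample and of the labeled set |
| $L_M,\ L_C$ | Must-link and cannot-link Laplacians |

### 3.1 The Unified Optimization Model

Concatenating the views gives samples $x_1,\dots,x_n$, of which the first $\ell$ are labeled, and landmarks $U=[u_1,\dots,u_m]$. For $Z\ge0$ without zero rows, put
$$W=ZZ^\top,\qquad D=\operatorname{diag}(W\mathbf 1),\qquad L=I-D^{-1/2}WD^{-1/2}.$$
The model of [1] is
$$\min_{AA^\top=I,\ Z\ge0}\ \varphi(Z)+\beta\,\Phi(A,Z),\tag{1}$$
where $\varphi(Z)=\sum_i\varphi_{x_i}(z_i)$ and
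$$\varphi_x(z)=\tfrac12\|x-Uz\|^2+\lambda_Z\|z\|_1,\qquad
\Phi=\frac{\operatorname{Tr}(ALA^\top)+\lambda_M\operatorname{Tr}(F_\ell L_MF_\ell^\top)}{\operatorname{Tr}(F_\ell L_CF_\ell^\top)}.$$
The denominator must be positive. By $\beta=0$ we mean the two-stage method, in which $Z$ minimizes $\varphi$ and then $A$ minimizes $\Phi$. The solver in [1] treats a penalized variant of (1); we study (1) itself.

Let $(A,Z)$ be a global minimizer and set
$$\rho=\Phi(A,Z),\qquad V=\lambda_ML_M-\rho L_C,\qquad H=L+Z_\ell VZ_\ell^\top .$$
Let $h^2E_1\le h^2E_2\le\cdots$ be the eigenvalues of $H$. The quantity $\operatorname{Tr}(A'HA'^\top)$ is nonnegative whenever $A'A'^\top=I$, and it vanishes at $A$. By Ky Fan's principle we may therefore rotate $A$ so that its rows $a_r$ satisfy
$$Ha_r=h^2E_ra_r\quad(r\le k),\qquad E_1+\dots+E_k=0.\tag{2}$$

### 3.2 The Fine-Landmark Regime

Let $\mathcal X$ be a compact connected smooth submanifold of the unit sphere, without boundary and of dimension $d\ge1$. We let $h\to0$ under three assumptions.

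- **(A1)** The landmarks are unit vectors within $C_0h^2$ of $\mathcal X$, at mutual distances at least $h$. Every point of $\mathcal X$ is within $C_0h$ of a landmark, where $C_0\ge1$. Thus $m\asymp h^{-d}$.
- **(A2)** The samples lie in $\mathcal X$, and $N:=nh^d$ satisfies $Nh^4\to\infty$. For each fixed $r>0$, every ball of radius $rh$ centered in $\mathcal X$ contains $\asymp N$ samples, with constants depending on $r$.
- **(A3)** The labeled samples are fixed and distinct, and they represent all $k\ge2$ classes. The parameters $\lambda_Z\in(0,1)$ and $\lambda_M\ge0$ are fixed, and $\beta=\beta_h\in[0,1]$.

Farthest-point sampling gives (A1). Independent samples from a density bounded above and below meet the counting condition in (A2) with probability tending to one.

Put $\pi_l=D_{ll}/\operatorname{Tr}D$. We identify $a\in\mathbb R^m$ with the function on $\mathcal X$ that equals $a_l/\sqrt{\pi_l}$ on the Voronoi cell of $u_l$. Convergence of vectors refers to these functions. Finally, define
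$$\kappa=h^{d-4}\ \ (d\le3),\qquad \kappa=\log(1/h)\ \ (d=4),\qquad \kappa=1\ \ (d\ge5).$$

### 3.3 Convergence Analysis

**Lemma 1.** *For small $h$, minimizers exist and $\rho\le C$. Every sequence $h\to0$ has a subsequence with the following properties.*

1. *The measures $\sum_l\pi_l\delta_{u_l}$ converge weakly to a measure $\pi$ whose density is bounded above and below.*
2. *In operator norm, $L=\sum_j\mu_j\chi_j\chi_j^\top+o(h^2)$ for an orthonormal basis $(\chi_j)$. For each $j$, $h^{-2}\mu_j\to\nu_j$ and $\chi_j\to\psi_j$ uniformly. Here $0=\nu_1<\nu_2\le\cdots\to\infty$, and the $\psi_j$ are continuous and form an orthonormal basis of $L^2(\pi)$.*
3. *The heat kernel $q_t$ of $\Delta:=\sum_j\nu_j\,\psi_j\otimes\psi_j$ satisfies, for $0<t\le1$,*
$$q_t(x,x')\le Ct^{-d/2}e^{-c\|x-x'\|^2/t},\qquad q_t(x,x)\ge ct^{-d/2}.$$

We call $\Delta$ the limit Laplacian. It depends on the arrangement of the landmarks, so subsequences are natural here. For $d\le3$ the functions in its domain are continuous. A *point interaction* is a self-adjoint operator $\Delta'\ne\Delta$ that agrees with $\Delta$ on all such functions vanishing at $x_1,\dots,x_\ell$. Equations with Dirac sources are understood by testing against every $\psi_j$.

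**Theorem 1 (critical dimension).** *Let $\beta\to0$, with $\beta=0$ allowed. Along a further subsequence, $E_r\to\bar E_r$ for $r\le k$, with $\sum_r\bar E_r=0$, and the following holds.*

1. *If $d\le3$, then $\bar E_1,\dots,\bar E_k$ are the lowest eigenvalues of a point interaction. The rows $a_r$ converge in $L^2$ to corresponding orthonormal eigenfunctions $\zeta_r$, and*
$$(\Delta-\bar E_r)\zeta_r=\sum_{i=1}^\ell w_{ri}\,\delta_{x_i}\qquad\text{for a matrix }(w_{ri})\neq0.\tag{3}$$
2. *If $d\ge4$, then $a_r\to\zeta_r$ in $L^1$, where $(\Delta-\bar E_r)\zeta_r=0$ and $\sum_r\|\zeta_r\|^2_{L^2(\pi)}\le k-1$.*

Thus for $d\ge4$ the sources disappear, and at least one of the $k$ units of squared norm is lost to spikes. The next theorem also covers a fixed $\beta$.

**Theorem 2 (rank-one collapse).** *Let $d\ge3$ and let $h$ be small. For every $\beta\in[0,1]$,*
$$\sigma_1(F_\ell)^2\ge\frac c\kappa,\qquad \frac1n\sum_{i=1}^n\|f_i\|^2\le Ch^d.\tag{4}$$
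*If $\beta>0$, then $\sigma_2(F_\ell)^2\le Ch^2/\beta$, and hence*
$$\frac{\sigma_2(F_\ell)^2}{\sigma_1(F_\ell)^2}\le C\,\frac{h^2\kappa}{\beta}.\tag{5}$$

The factor $h^2\kappa$ is $h$ for $d=3$, $h^2\log(1/h)$ for $d=4$, and $h^2$ for $d\ge5$.

**Theorem 3 (limit of the joint model).** *Let $d\ge3$, $\beta\to0$ and $\beta/(h^2\kappa)\to\infty$. Along a subsequence, the following holds.*

1. *If $d=3$, the matrix $(w_{ri})$ in (3) has rank one. All $k$ coordinates are thus driven by multiples of one source.*
2. *If $d\ge4$, then $\bar E_1=-(\nu_1+\dots+\nu_{k-1})$. After a rotation of $A$, one row tends to $0$ in $L^1$. The other rows converge in $L^2$ to orthonormal eigenfunctions of $\Delta$ with eigenvalues $\nu_1,\dots,\nu_{k-1}$.*

All proofs for this subsection are in the appendix.

### 3.4 Clustering Label Inference

FSSMSC gives each sample the class of its nearest labeled sample in the embedding.

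**Corollary 1.** *Let $d\ge3$, and suppose $F_\ell/\|F_\ell\|_F\to\bar F$ along a subsequence. Then all but $o(n)$ samples take their class from a labeled sample whose column in $\bar F$ has minimal norm. If these columns belong to one class, all but $o(n)$ samples receive that class.*

*Proof.* Since $h^d\kappa\to0$, (4) and Markov's inequality give $\|f_i\|=o(\|F_\ell\|_F)$ for all but $o(n)$ samples. For these samples, $\|f_i-f_j\|/\|F_\ell\|_F$ tends to the norm of column $j$ of $\bar F$, for each $j\le\ell$. ∎

## 4 Ablation Study

Reference [1] compares $\beta>0$ with $\beta=0$ numerically. We make the comparison exactly on a symmetric instance.

Let $d\ge3$ and $\mathcal X=2^{-1/2}(S^1\times S^{d-1})$. Rotation of the first factor by $2\pi/3$ acts freely. Take a maximal invariant $h$-separated set of landmarks and an invariant sample satisfying (A2). Label one orbit $x_1,x_2,x_3$ with $k=3$ different classes. For $\beta=0$, choose a minimizing code for one sample in each orbit and transport it by the rotation.

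**Proposition 1.** *For small $h$, this two-stage solution has $\sigma_1(F_\ell)=\sigma_2(F_\ell)$. Its nearest-neighbor rule is*
$$x_i\mapsto\arg\max_{j\le3}\ z_i^\top L^+(z_j-\bar z),\qquad \bar z=\tfrac13(z_1+z_2+z_3),$$
*which is Poisson learning for the normalized landmark Laplacian. On the same data, every global minimizer with $\beta/(h^2\kappa)\to\infty$ has $\sigma_2(F_\ell)/\sigma_1(F_\ell)\to0$.*

*Proof.* Here $L_M=0$, and $L_C$ is a multiple of the projection $\Pi_0$ onto $\mathbf 1^\perp\subset\mathbb R^3$. The matrix $H$ commutes with the rotation.

On invariant vectors, $H=L$. There $0$ is a simple eigenvalue, with unit eigenvector $\chi\propto D^{1/2}\mathbf 1$, and all other eigenvalues are positive.

On the orthogonal complement the rotation has no real eigenvector, so the eigenvalues of $H$ have even multiplicity. Since $L$ is positive definite there and $H-L$ has rank at most two, at most two of them are nonpositive. If the lowest were negative or positive, the sum in (2) would have the same sign. It is therefore zero.

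Hence the row space of $A$ is $\ker H=\operatorname{span}\chi\oplus\operatorname{range}Y$, where $Y=L^+Z_\ell\Pi_0$.

The matrix $F_\ell^\top F_\ell$ is symmetric and circulant. Its eigenvalue on $\mathbf 1$ is $\|Z_\ell^\top\chi\|^2=O(h^d)$, by Lemma 2. By (4), its largest eigenvalue must be the remaining one, which is double.

The three labeled embeddings have equal norms, so the rule maximizes $z_i^\top A^\top Az_j$. By symmetry, $Y^\top Y$ and $Y^\top Z_\ell$ are positive multiples of $\Pi_0$. Thus $A^\top Az_j$ is a positive multiple of $L^+(z_j-\bar z)$ plus a vector, and neither the multiple nor that vector depends on $j$. The last claim is (5). ∎

## 5 Conclusion

With finitely many labels, the trace ratio of FSSMSC tunes itself to a point interaction in dimensions up to three and loses its sources in higher dimensions. For $d\ge3$, joint learning of the graph leaves only one direction of supervision.

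These results concern global minimizers, normalized features on a connected manifold, and well-spread landmarks. They do not cover the experiments of [1], where the number of labels is comparable to $m$. Growing label sets and the rank of the solution for $d=2$ remain open.

## Appendix A: Proofs

We first fix notation, then prove Lemma 1 and the theorems, and finally prove the auxiliary lemmas. Lemmas 2–4 do not depend on anything else. Lemmas 5 and 6 use only Lemmas 1–4.

### A.1 Notations and Definitions

Put $s=1-\lambda_Z$. Since $x$ and the landmarks are unit vectors, expanding the square gives, for $z\ge0$,
$$\mathcal E_x(z):=\varphi_x(z)-\lambda_Z+\tfrac12\lambda_Z^2=\tfrac12\|sx-Uz\|^2+\tfrac{\lambda_Z}2\sum_lz_l\|x-u_l\|^2.\tag{6}$$
The *excess* of column $i$ is $\xi_i=\varphi_{x_i}(z_i)-\min\varphi_{x_i}$. We call $Z$ *admissible* if $\sum_i\xi_i$ is at most a fixed constant.

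Let $\tilde Z$ be obtained by setting to zero the entries $Z_{li}$ with $\|x_i-u_l\|>C_1h$, where $C_1$ is given by Lemma 2. Define $\tilde W$ and $\tilde L$ from $\tilde Z$, and let $(\mu_j,\chi_j)$ be the eigenpairs of $\tilde L$. Since $\tilde W$ is positive semidefinite, $0\le\mu_j\le1$.

From now on, $\pi_l$ denotes the normalized degree of $\tilde W$. By Lemma 2 this changes $\pi_l$ by a uniform factor $1+o(1)$. The matrix $P=I-\tilde L$ is conjugate to the Markov matrix $\mathsf P_{ll'}=P_{ll'}\sqrt{\pi_{l'}/\pi_l}$.

By Lemma 4, we can fix $\Lambda\ge1$ with $\mu_{k+\ell}\le(\Lambda-1)h^2$. Put
$$\tau=k\Lambda,\qquad R=(L+\tau h^2)^{-1},\qquad \tilde R=(\tilde L+\tau h^2)^{-1},\qquad\mathcal Y=\operatorname{range}(RZ_\ell).$$
Since $\|L-\tilde L\|=o(h^2)$, we have, uniformly in $a$,
$$R\preceq2\tilde R,\qquad \|Ra-\tilde Ra\|=o(1)\,\|\tilde Ra\|.\tag{7}$$

The forms of $H$ and $L$ agree on $\ker Z_\ell^\top$, so $E_k\le\Lambda$. By (2), $E_1\ge-(k-1)\Lambda$. Hence
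$$S:=h^2(H+\tau h^2)^{-1}\quad\text{satisfies}\quad 0\prec S\preceq I.$$
With $v_r=Z_\ell^\top a_r$, equation (2) becomes
$$a_r=(E_r+\tau)h^2Ra_r-RZ_\ell Vv_r.\tag{8}$$

Along the subsequence of Lemma 1, we embed $\mathbb R^m$ isometrically in $L^2(\pi)$ by $\chi_j\mapsto\psi_j$, and extend matrices by zero. Norm convergence in this embedding implies $L^2$ convergence of the step functions, because each $\chi_j$ converges uniformly and $\pi_l\asymp h^d$. By Lemma 4(b) and (7),
$$h^2R\to(\Delta+\tau)^{-1}\quad\text{in norm},\tag{9}$$
and the limit is compact.

### A.2 Proofs of Lemma 1 and Theorems 1–3

**Proof of Lemma 1.** Let $Z^0$ minimize $\varphi$. By Lemma 2, each column has mass $s+O(h)$ and is supported on boundedly many landmarks near its sample. Choose $A$ with first row $z^0_1/\|z^0_1\|$. A labeled sample of another class has disjoint support, so the denominator of $\Phi$ is at least $c$. The numerator is at most $C$. Thus $\inf_A\Phi(A,Z^0)\le C$.

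Any pair doing at least as well as this one in (1) satisfies
$$\sum_i\xi_i\le C\beta,\qquad\Phi\le C.\tag{10}$$
For such pairs, Lemmas 2 and 4 show that $Z$ is bounded, the degrees are at least $cN$, and the numerator of $\Phi$ is at least $ch^2$. The denominator is then at least $ch^2$ as well. Existence follows by compactness, also for $\beta=0$.

Part 1 follows from $\pi_l\asymp h^d$ and (A1).

For part 2, Lemma 4(b,c), the Arzelà–Ascoli theorem and a diagonal argument give the limits $\nu_j$ and the continuous orthonormal functions $\psi_j$. To prove completeness, let $\zeta$ be Lipschitz on the ambient sphere and put $a_l=\sqrt{\pi_l}\,\zeta(u_l)$. Edges of $\tilde W$ have length $O(h)$, so $\tilde L[a]\le C_\zeta h^2$. Hence
$$\sum_{j>J}\langle\chi_j,a\rangle^2\le C_\zeta h^2/\mu_{J+1}.$$
Letting $h\to0$ and then $J\to\infty$ gives Parseval's identity for $\zeta$. Such functions are dense.

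For part 3, take integers $t_h\sim t/h^2$ allowed in Lemma 3, and landmarks $u_l\to x$, $u_{l'}\to x'$. Then $(P^{t_h})_{ll'}/\sqrt{\pi_l\pi_{l'}}\to q_t(x,x')$, since Lemma 4(a) controls the spectral tails uniformly. Now apply Lemma 3. ∎

**Proof of Theorem 1.** The numbers $E_1,\dots,E_k$ are bounded, so we may assume they converge.

*Case $d\le3$.* By the resolvent identity, $S-h^2R$ is symmetric with range in $\mathcal Y$, and its norm is bounded. By Lemma 5(b), $\mathcal Y$ converges to the span of the independent Green functions $g_1,\dots,g_\ell$. Along a subsequence we therefore have, in norm,
$$S\to\bar S=(\Delta+\tau)^{-1}+\sum_{i,i'}\Gamma_{ii'}\,g_i\otimes g_{i'}\tag{11}$$
for a symmetric matrix $\Gamma$.

The operator $\bar S$ is compact and nonnegative. It is also injective. Indeed, if $\bar S\zeta=0$, then a combination of the $g_i$ equals $-(\Delta+\tau)^{-1}\zeta\in\operatorname{dom}\Delta$. By Lemma 5(b) this combination is zero, so $\zeta=0$. Hence $\bar S=(\Delta'+\tau)^{-1}$ for a self-adjoint operator $\Delta'$.

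If $\zeta\in\operatorname{dom}\Delta$ vanishes at the labeled samples, then $\langle g_i,(\Delta+\tau)\zeta\rangle=\zeta(x_i)=0$. Thus $\bar S(\Delta+\tau)\zeta=\zeta$, that is, $\Delta'\zeta=\Delta\zeta$.

Norm convergence gives convergence of the lowest eigenvalues. Since $a_r=(E_r+\tau)Sa_r$, it also gives subsequential norm limits $\zeta_r$ of the rows. Inserting (11) in $\zeta_r=(\bar E_r+\tau)\bar S\zeta_r$ yields (3), with
$$w_{ri}=(\bar E_r+\tau)\sum_{i'}\Gamma_{ii'}\langle g_{i'},\zeta_r\rangle.\tag{12}$$
If all $w_{ri}$ vanished, the $\zeta_r$ would be $k\ge2$ orthonormal eigenfunctions of $\Delta$. This would give $\sum_r\bar E_r\ge\nu_2>0$, contradicting (2). Hence $(w_{ri})\ne0$ and $\Delta'\neq\Delta$.

*Case $d\ge4$.* Pass to weak limits $a_r\rightharpoonup\zeta_r$. By (9), the first term on the right of (8) converges in norm to $(\bar E_r+\tau)(\Delta+\tau)^{-1}\zeta_r$. The second term is then bounded, and it lies in $\mathcal Y$. By Lemma 5(c) it tends to zero weakly and in $L^1$. Hence $a_r\to\zeta_r$ in $L^1$ and $\Delta\zeta_r=\bar E_r\zeta_r$.

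If $\bar E_1<0$, then $\zeta_1=0$, and the bound $k-1$ follows. Otherwise all $\bar E_r$ vanish and each $\zeta_r$ is a multiple of $\psi_1$. Bessel's inequality $\sum_r\langle a_r,\chi_1\rangle^2\le1$ then gives the bound. ∎

For the next two proofs and Lemma 6, let $d\ge3$ and put
$$Q=L+\tau h^2I+\lambda_MZ_\ell L_MZ_\ell^\top,\qquad B=Z_\ell L_CZ_\ell^\top.$$
Let $\rho_1\le\rho_2\le\cdots$ be the finite eigenvalues of $Qb_j=\rho_jBb_j$, with $Q$-orthonormal vectors $b_j$. There are at most $\ell$ of them, and we set $\rho_2=\infty$ if there is only one. Since $Q-\rho B=H+\tau h^2\succ0$, we have $\rho_1>\rho$. Lemma 4(d) gives
$$\|Z_\ell^\top a\|^2\le C\,(L+\tau h^2)[a]\le C\,Q[a].\tag{13}$$

**Proof of Theorem 2.** Take the inner product of (8) with $a_r$, divide by $E_r+\tau\ge1$, and sum over $r$. Since $\|V\|\le C$, Lemma 4(d) gives
$$\sum_{r\le k}\frac1{E_r+\tau}\le h^2\operatorname{Tr}(ARA^\top)+C\sqrt\kappa\,\|F_\ell\|_F.$$
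By (2) and convexity, the left side is at least $k/\tau$. The second eigenvalue of $L$ is at least $ch^2$, so the trace term is at most $1/\tau+(k-1)/(\tau+c)$. Hence $\sqrt\kappa\,\|F_\ell\|_F\ge c$.

Also $\sum_i\|f_i\|^2=\operatorname{Tr}(AWA^\top)\le k\max_lD_{ll}\le CN$. This proves (4).

Now let $\beta>0$. Write $a_r=\alpha_rb_1+a_r'$, with $a_r'$ orthogonal to $b_1$ for $Q$, and hence also for $B$. By Lemma 6 and (13),
$$Ch^2\ge(Q-\rho B)[a_r]\ge(1-\rho/\rho_2)\,Q[a_r']\ge c\beta\,\|Z_\ell^\top a_r'\|^2.$$
Thus $F_\ell$ is within $Ch/\sqrt\beta$ of a matrix whose rows are multiples of $b_1^\top Z_\ell$. This bounds $\sigma_2(F_\ell)$. ∎

**Proof of Theorem 3.** Simultaneous diagonalization of $Q$ and $B$ gives
$$(Q-\rho B)^{-1}=Q^{-1}+\sum_j\frac{\rho}{\rho_j-\rho}\,b_jb_j^\top.\tag{14}$$
Put $M=\lambda_ML_M$ and $G=Z_\ell^\top RZ_\ell$. The Woodbury identity gives
$$Q^{-1}=R-RZ_\ell\Theta Z_\ell^\top R,\qquad \Theta=M^{1/2}(I+M^{1/2}GM^{1/2})^{-1}M^{1/2}.$$
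Both $\Theta$ and $G$ are bounded. By Lemma 4(d),
$$\|Q^{-1}-R\|\le C\kappa,\qquad\|Q^{-1}Z_\ell\|\le C\sqrt\kappa,$$
and the range of $Q^{-1}Z_\ell$ lies in $\mathcal Y$.

We have $b_j=\rho_jQ^{-1}Z_\ell L_CZ_\ell^\top b_j$ and $\|L_CZ_\ell^\top b_j\|^2\le CB[b_j]=C/\rho_j$. Hence $b_j\in\mathcal Y$ and $\|b_j\|^2\le C\kappa\rho_j$. By Lemma 6, each term with $j\ge2$ in (14) has norm at most $C\kappa\rho/(1-\rho/\rho_j)\le C\kappa/\beta$. Therefore
$$S=h^2R+\theta_h\,yy^\top+O(h^2\kappa/\beta),\tag{15}$$
where $y=b_1/\|b_1\|\in\mathcal Y$ and $\theta_h\ge0$ is bounded. We may assume $\theta_h\to\theta$.

If $d=3$, comparing (15) with (11) shows that $\Gamma$ has rank at most one. By (12), the nonzero matrix $(w_{ri})$ has rank one.

Let $d\ge4$. By Lemma 5(c), $y\rightharpoonup0$, so $\|h^2Ry\|\to0$ by (9). Thus, up to $o(1)$ in norm, $S$ is the direct sum of $\theta_hyy^\top$ and the compression of $h^2R$ to $y^\perp$. That compression differs from $h^2R$ by $o(1)$. The limiting eigenvalues of $S$ are therefore $\theta$ and the numbers $1/(\nu_j+\tau)$.

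If $\theta\le1/(\nu_k+\tau)$, then $\sum_r\bar E_r=\nu_1+\dots+\nu_k>0$, which is impossible. So the $\bar E_r$ consist of $1/\theta-\tau$ and $\nu_1,\dots,\nu_{k-1}$. By (2),
$$1/\theta-\tau=-(\nu_1+\dots+\nu_{k-1})\le0,\qquad\text{while}\qquad E_{k+1}\to\nu_k>0.$$
Since $Sy=\theta y+o(1)$, this gap shows that $y$ is within $o(1)$ of the row space of $A$. Take its normalized projection as one row. This row tends to $0$ in $L^1$ by Lemma 5(c).

Choose the other rows to diagonalize the compression of $S$ to the rest of the row space. They are orthogonal to $y$. By (15) they are approximate eigenvectors of $h^2R$, with eigenvalues tending to $1/(\nu_j+\tau)$ for $j<k$. By (9) they converge along a subsequence to the required eigenfunctions. ∎

### A.3 Auxiliary Lemmas

**Lemma 2 (geometry of the learned graph).** *There are constants $C_1,T$ such that every admissible $Z$ satisfies the following for small $h$.*

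*(a) With $\mathcal E=\mathcal E_{x_i}(z_i)$, we have $\mathcal E\le\xi_i+C_0^2h^2/2$ and $\bigl|\|z_i\|_1-s\bigr|\le C(\sqrt{\mathcal E}+\mathcal E)$. The mass of $z_i$ farther than $C_1h$ from $x_i$ is at most $\xi_i/h^2$.*

*(b) The degrees of $W$ and $\tilde W$ are $\asymp N$ and have ratio $1+o(1)$. Moreover $\|L-\tilde L\|=o(h^2)$.*

*(c) $(\mathsf P^T)_{jl}\ge c$ whenever $\|u_j-u_l\|\le3C_0h$.*

*Proof.* (a) Write $x=x_i$, $z=z_i$, and let $u_0$ be a landmark nearest to $x$. Putting mass $s$ on $u_0$ in (6) gives $\min\mathcal E_x\le C_0^2h^2/2$. The mass estimate follows from (6) and
$$\|z\|_1=\langle x,Uz\rangle+\tfrac12\sum_lz_l\|x-u_l\|^2.$$

Let $z^0$ minimize $\varphi_x$, and put $\varsigma_l=\lambda_Z-\langle x-Uz^0,u_l\rangle$. Optimality gives $\varsigma_l\ge0$ and $\sum_l\varsigma_lz_l^0=0$. Hence
$$\xi_i=\sum_l\varsigma_lz_l+\tfrac12\|U(z-z^0)\|^2.$$
By (6), $x-Uz^0$ is within $C_0h$ of $\lambda_Zx$. Subtracting the nonnegative value of $\varsigma$ at $u_0$ gives
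$$\varsigma_l\ge\tfrac{\lambda_Z}2\bigl(\|x-u_l\|^2-C_0^2h^2\bigr)-C_0h\bigl(\|x-u_l\|+C_0h\bigr).$$
This is at least $h^2$ when $\|x-u_l\|>C_1h$, for a large constant $C_1\ge3C_0$. Part (a) follows.

(b, c) Call a pair $j\ne l$ *strong* if $\|u_j-u_l\|\le3C_0h$ and, for every other landmark $u_q$,
$$\|u_q-u_j\|^2+\|u_q-u_l\|^2\ge\|u_j-u_l\|^2+h^2/2.$$
Suppose a pair within distance $3C_0h$ is not strong. By separation, a violating $u_q$ has squared distance less than $\|u_j-u_l\|^2-h^2/2$ from both $u_j$ and $u_l$. By induction on the squared distance, every pair within $3C_0h$ is joined by a path of at most $T$ strong pairs, for a constant $T$.

Fix a strong pair, with midpoint $p$ and half-length $t\asymp h$. We claim that, for a small constant $r>0$,
$$\|x_i-p\|\le rh\ \text{ and }\ \xi_i\le rh^2\quad\Longrightarrow\quad Z_{ji},Z_{li}\ge s/4.\tag{16}$$
The constants in the proof of this claim do not depend on $r$. Write $x=x_i$ and $z=z_i$.

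The parallelogram law gives $\|u_q-p\|^2\ge t^2+h^2/4$ for $q\ne j,l$. For small $r$, it follows that $\|x-u_q\|^2\ge t^2+h^2/8$, and hence
$$\|x-u_q\|^2-t^2\ge c\|x-u_q\|^2.$$
Also $\|x-u_j\|^2$ and $\|x-u_l\|^2$ equal $t^2+O(rh^2)$.

Comparison with the code that puts mass $s/2$ on each of $j,l$ gives $\mathcal E_x(z)\le\lambda_Zst^2/2+Crh^2$. By (a), $\|z\|_1=s+O(h)$. Substituting these estimates into (6) yields, for small $h$,
$$\|sx-Uz\|^2+\sum_{q\ne j,l}z_q\|x-u_q\|^2\le Crh^2.$$
Since $\|x-u_q\|\ge ch$, we get $\sum_{q\neq j,l}z_q\le Cr$ and $\sum_{q\ne j,l}z_q\|x-u_q\|\le Crh$.

Now take the component of $sx-Uz$ along $u_j-u_l$. This direction is orthogonal to $p$, because the landmarks have unit norm. We obtain $t\,|z_j-z_l|\le C\sqrt r\,h$. Hence $z_j,z_l=s/2+O(\sqrt r)$, which proves (16).

The midpoint $p$ is within $O(h^2)$ of $\mathcal X$, so at least $cN$ samples lie within $rh$ of it. Only $O(h^{-2})=o(N)$ samples have $\xi_i>rh^2$. Thus $\tilde W_{jl},\tilde W_{jj}\ge cN$ for every strong pair, and every landmark belongs to such a pair.

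By truncation, (a) and (A2), the degrees of $\tilde W$ are at most $CN$. Following a strong path and padding it with loops proves (c).

Finally, by (a), the entries of $W-\tilde W$ are nonnegative with total sum at most $Ch^{-2}$. This gives the degree comparison and $\|L-\tilde L\|\le C/(Nh^2)=o(h^2)$. ∎

The graph may also contain arbitrarily weak edges. We therefore use a heat kernel theorem that allows them.

**Theorem A** (Murugan and Saloff-Coste [19, Theorem 1.4 and Proposition 3.20]). *Consider a complete noncompact Riemannian manifold with Ricci curvature bounded below. Equip it with a smooth positive density whose values at points within distance $1$ have bounded ratio. Assume volume doubling and the scale-invariant Poincaré inequality, and write $\mathsf V(x,r)$ for the measure of the ball $B(x,r)$. Let $p$ be a symmetric Markov kernel with*
$$c\,\frac{\mathbf 1_{B(x,1)}(y)}{\mathsf V(x,1)}\le p(x,y)\le C\,\frac{\mathbf 1_{B(x,C)}(y)}{\mathsf V(x,C)}.$$
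*Then, for integers $t\ge2$,*
$$\frac{c\,e^{-C\operatorname{dist}(x,y)^2/t}}{\mathsf V(x,\sqrt t)}\le p_t(x,y)\le\frac{C\,e^{-c\operatorname{dist}(x,y)^2/t}}{\mathsf V(x,\sqrt t)},$$
*where the lower bound requires $\operatorname{dist}(x,y)\le ct$. The constants depend only on those in the hypotheses.*

**Lemma 3 (heat kernel).** *Let $t\ge2T$ be a multiple of $T$, and put $m_t=\min(t,h^{-2})^{d/2}$. Then*
$$(P^t)_{jl}\le\frac{C}{m_t}\,e^{-c\|u_j-u_l\|^2/(h^2t)},\qquad (P^t)_{jl}\ge\frac c{m_t}\quad\text{if }\|u_j-u_l\|\le ch\sqrt t.$$
*The same bounds hold for $\mathsf P^t$.*

*Proof.* Multiply distances on $\mathcal X$ by $1/h$. Each Voronoi cell then has bounded diameter and contains a ball of radius $1/4$. By adding a bump in each cell to a constant, choose a smooth density $\asymp1$ for which the cell measures $\mathsf m_l$ are proportional to $\pi_l$.

The kernel equal to $(\mathsf P^T)_{jl}/\mathsf m_l$ on the product of cells $j$ and $l$ is symmetric and Markov. Its iterates have the same form with powers of $\mathsf P^T$. Take its product with the kernel $\frac12\mathbf 1_{|y-y'|\le1}$ on $\mathbb R$. By Lemma 2(c) and truncation, the product satisfies the kernel hypothesis of Theorem A.

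Doubling and the Poincaré inequality hold at all scales on $\mathcal X\times\mathbb R$. They are preserved, uniformly in $h$, by rescaling and by densities $\asymp1$. Moreover $\mathsf V(\cdot,\sqrt t)\asymp\sqrt t\,m_t$.

Apply Theorem A to points with equal $\mathbb R$-coordinates, and divide by the diagonal value $\asymp t^{-1/2}$ of the iterated kernel on $\mathbb R$. The entries of $P^t$ and $\mathsf P^t$ are comparable, since $\pi_j\asymp\pi_l$. ∎

**Lemma 4 (spectral estimates).** *For admissible $Z$, the following hold.*

*(a) For $E\ge1$ and every $l$, $\ \sum_{\mu_j\le Eh^2}\chi_j(l)^2\le C(Eh^2)^{d/2}$.*

*(b) $\mu_2\ge ch^2$ and $(cj^{2/d}-1)h^2\le\mu_j\le C_jh^2$.*

*(c) For each $j$, the functions $\chi_j(l)/\sqrt{\pi_l}$ are bounded and Hölder continuous in $u_l$, uniformly in $h$.*

*(d) $\|RZ_\ell\|^2\le C\kappa$. If $d\ge3$, then also $\|Z_\ell^\top RZ_\ell\|\le C$.*

*Proof.* (a) The claim is trivial if $Eh^2$ is bounded below. Otherwise take an allowed $t\asymp1/(Eh^2)$. Then $(1-\mu_j)^t\ge c$ for the indices in the sum, so the sum is at most $C(P^t)_{ll}$. Apply Lemma 3.

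(b) For a suitable $t\asymp h^{-2}$, Lemma 3 gives $(\mathsf P^t)_{ll'}\ge c\pi_{l'}$ for all $l,l'$. Hence $(1-\mu_2)^t\le1-c$. Summing (a) over $l$ gives the other lower bound. For the upper bound, apply the min-max principle to $j$ fixed Lipschitz functions with disjoint supports. Each has energy $O(h^2)$.

(c) Let $\zeta_l=\chi_j(l)/\sqrt{\pi_l}$. It is bounded by (a) and (b). Let $\Omega$ be its Hölder constant for an exponent $\alpha\in(0,1)$ to be chosen.

Given $l\ne l'$, put $\delta=\|u_l-u_{l'}\|$ and take $t\asymp\delta^2/h^2$ with a large implied constant. By Lemma 3, the $t$-step laws from $l$ and $l'$ share mass at least $c$, and each has mean displacement at most $C\delta$. They can therefore be coupled as $(X,X')$ with
$$\Pr(X\ne X')\le1-c,\qquad\mathbb E\|u_X-u_{X'}\|\le C\delta.$$
By Hölder's inequality, for small $\alpha$,
$$\mathbb E\|u_X-u_{X'}\|^\alpha\le(1-c)^{1-\alpha}(C\delta)^\alpha\le(1-c/2)\,\delta^\alpha.$$
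Also $\|\zeta-\mathsf P^t\zeta\|_\infty\le t\mu_j\|\zeta\|_\infty\le C_j\delta^2$. Hence $\Omega\le(1-c/2)\Omega+C_j$, which bounds $\Omega$.

(d) Split the spectrum dyadically and apply (a). For $p=1,2$,
$$(\tilde R^p)_{ll}\le C\sum_{1\le2^q\le2h^{-2}}(2^qh^2)^{d/2-p}.$$
This is at most $C\kappa$ for $p=2$, and at most $C$ for $p=1$ and $d\ge3$. Since $\|z_i\|_1\le C$, the triangle inequality and (7) give the claims. ∎

**Lemma 5 (response to the labels).** *Let $\beta\to0$. Along a further subsequence of the one in Lemma 1, the following hold.*

*(a) For $w\in\mathbb R^\ell\setminus\{0\}$ and $\omega_j=\sum_iw_i\psi_j(x_i)$, the series $\sum_j\omega_j^2(\nu_j+\tau)^{-p}$ converges exactly when $p>d/2$.*

*(b) Let $d\le3$ and $g_i=\sum_j\psi_j(x_i)\psi_j/(\nu_j+\tau)$. Then $h^{2-d/2}Rz_i\to\gamma_ig_i$ in norm, with $\gamma_i>0$. No combination of the $g_i$ with a nonzero coefficient vector lies in $\operatorname{dom}\Delta$. Every $\zeta\in\operatorname{dom}\Delta$ is continuous, and $\zeta(x_i)=\langle g_i,(\Delta+\tau)\zeta\rangle$.*

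*(c) If $d\ge4$, every bounded sequence in $\mathcal Y$ tends to zero in $L^1$ and weakly.*

*Proof.* (a) The labeled samples are distinct, so Lemma 1(3) gives, for small $t$,
$$\sum_je^{-t\nu_j}\omega_j^2=\sum_{i,i'}w_iw_{i'}\,q_t(x_i,x_{i'})\asymp\|w\|^2t^{-d/2}.$$
For $p>0$, integrate against $t^{p-1}e^{-\tau t}\,dt$. The case $p\le0$ follows by monotonicity.

For (b) and (c), note that $\mathcal E_{x_i}(z_i)\le C(h^2+\beta)\to0$ by (10). Thus $z_i$ concentrates at $x_i$ and has mass tending to $s$. Pass to a subsequence with $h^{-d/2}\sum_lZ_{li}\sqrt{\pi_l}\to\gamma_i>0$. Uniform convergence of $\chi_j$ then gives
$$\langle\chi_j,\,h^{2-d/2}\tilde Rz_i\rangle\to\frac{\gamma_i\,\psi_j(x_i)}{\nu_j+\tau}.\tag{17}$$

(b) By Lemma 4(a), the part of $h^{2-d/2}\tilde Rz_i$ with $\mu_j>Eh^2$ has squared norm at most $CE^{d/2-2}$. Together with (17) and (7), this proves norm convergence. The statement on combinations is (a) with $p=0$.

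The same tail bound gives $\sum_{\nu_j>E}\psi_j(x)^2/(\nu_j+\tau)^2\le CE^{d/2-2}$, uniformly in $x$. So the eigenfunction expansion of any $\zeta\in\operatorname{dom}\Delta$ converges uniformly, which proves the last statement.

(c) Consider unit vectors $w=w_h$. By compactness we may assume they converge. By (17), Fatou's lemma and (a) with $p=2$,
$$h^{2-d/2}\|\tilde RZ_\ell w\|\to\infty.$$
On the other hand, $\tilde R$ has nonnegative entries and $\tilde R\sqrt\pi=\sqrt\pi/(\tau h^2)$. Hence
$$\sum_l\sqrt{\pi_l}\,\bigl|(\tilde RZ_\ell w)_l\bigr|\le\frac1{\tau h^2}\sum_l\sqrt{\pi_l}\,\bigl|(Z_\ell w)_l\bigr|\le Ch^{d/2-2}.$$
The left side is comparable to the $L^1$ norm. So the normalization of $\tilde RZ_\ell w$ tends to zero in $L^1$, and by (7) so does that of $RZ_\ell w$. Weak convergence follows because each $\chi_j$ is uniformly bounded as a function. ∎

The last lemma is the source of the collapse. It is a quantitative form of the familiar principle that a minimum of smooth branches cannot be minimized at a kink.

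**Lemma 6 (joint learning opens a gap).** *If $d\ge3$ and $\beta>0$, then $\rho_2\ge\rho+c\beta$. Consequently $1-\rho/\rho_2\ge c\beta$.*

*Proof.* Put $\delta=\rho_2-\rho$. We may assume $\delta\le1$. On the plane $\mathcal S=\operatorname{span}(b_1,b_2)$, the form $B$ is positive definite and $Q\preceq(\rho+\delta)B$.

*Step 1: competitors.* For an index $i\le\ell$ and $0<\varepsilon\le1/2$, let $Z^\pm$ be obtained by multiplying $z_i$ by $1\pm\varepsilon$. Put $\rho^\pm=\inf_{A'}\Phi(A',Z^\pm)$. The corresponding Laplacians satisfy $\|L^\pm-L\|\le C/N=o(h^2)$.

Given $a\ne0$, choose $k-1$ orthonormal vectors that are orthogonal to $a,z_1,\dots,z_\ell$ and lie in the span of the first $k+\ell$ eigenvectors of $L^\pm$. Each has energy at most $\Lambda h^2$. Use them and $a/\|a\|$ as the rows of $A'$. Since $\tau\ge(k-1)\Lambda+1$, we get
$$\rho^\pm\le\frac{(L+\tau h^2)[a]+\lambda_ML_M[v^\pm]}{L_C[v^\pm]},\qquad v^\pm=(Z_\ell^\pm)^\top a,\tag{18}$$
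whenever the denominator is positive.

*Step 2: enlarging some column lowers the ratio.* Take $a\in\mathcal S$ with $B[a]=1$. Put $v=Z_\ell^\top a$, $q=Q[a]\le\rho+\delta$, and $V_q=\lambda_ML_M-qL_C$. From $L_C[v]=1$ and (13), we have $\|v\|\asymp1$ and
$$\sum_iv_i(V_qv)_i=-(L+\tau h^2)[a]\le-c.$$
Choose $i$ with $v_i(V_qv)_i\le-c/\ell$.

In (18) for $Z^+$, the numerator minus $q$ times the denominator equals $2\varepsilon v_i(V_qv)_i+O(\varepsilon^2)$. The denominator is $1+O(\varepsilon)$. Hence, for $\varepsilon$ below a fixed constant,
$$\rho^+\le\rho+\delta-c\varepsilon.$$

*Step 3: shrinking the same column costs at most $\delta$.* Since $\mathcal S$ is two-dimensional, it contains $a'\ne0$ with $\langle a',z_i\rangle=0$. For this vector, the right side of (18) does not depend on the scaling. Hence $\rho^-\le\rho+\delta$.

*Step 4: minimality.* We have
$$\varphi(Z^+)+\varphi(Z^-)-2\varphi(Z)=\varepsilon^2\|Uz_i\|^2\le C\varepsilon^2.$$
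Comparing the minimizer with both competitors gives
$$0\le C\varepsilon^2+\beta(\rho^++\rho^--2\rho)\le C\varepsilon^2+\beta(2\delta-c\varepsilon).$$
Taking $\varepsilon$ to be a small constant multiple of $\beta$ gives $\delta\ge c\beta$. The second claim follows from $\rho\le C$. ∎

## References

1. H. Ling, C. Bao, J. Song, Z. Shi. Fast and scalable semi-supervised learning for multi-view subspace clustering. arXiv:2408.05707, 2024.
2. W. Liu, J. He, S.-F. Chang. Large graph construction for scalable semi-supervised learning. ICML, 2010.
3. M. Wang, W. Fu, S. Hao, D. Tao, X. Wu. Scalable semi-supervised learning by efficient anchor graph regularization. IEEE Trans. Knowl. Data Eng. 28, 2016.
4. B. Nadler, N. Srebro, X. Zhou. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. NIPS, 2009.
5. T. T. Ngo, M. Bellalij, Y. Saad. The trace ratio optimization problem. SIAM Review 54, 2012.
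6. G. Ferrandi, I. V. Kravchenko, M. E. Hochstenbach, M. R. Oliveira. On the trace ratio method and Fisher's discriminant analysis for robust multigroup classification. arXiv:2211.08120.
7. J. Wang, H. Wang, F. Nie, X. Li. Ratio sum versus sum ratio for linear discriminant analysis. IEEE Trans. Pattern Anal. Mach. Intell. 44, 2022.
8. M. Cucuringu, I. Koutis, S. Chawla, G. Miller, R. Peng. Scalable constrained clustering: a generalized spectral method. arXiv:1601.04746.
9. H.-L. de Kergorlay, D. J. Higham. Consistency of anchor-based spectral clustering. arXiv:2006.13984.
10. M. Mueller, J. M. Murphy, A. Tasissa. Locality regularized reconstruction: structured sparsity and Delaunay triangulations. arXiv:2405.00837.
11. D. Slepčev, M. Thorpe. Analysis of $p$-Laplacian regularization in semi-supervised learning. arXiv:1707.06213.
12. M. M. Dunlop, D. Slepčev, A. M. Stuart, M. Thorpe. Large data and zero noise limits of graph-based semi-supervised learning algorithms. arXiv:1805.09450.
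13. J. Calder, B. Cook, M. Thorpe, D. Slepčev. Poisson learning: graph based semi-supervised learning at very low label rates. ICML, 2020.
14. L. Bungert, J. Calder, M. Mihailescu, K. Houssou, A. Yuan. Convergence rates for Poisson learning to a Poisson equation with measure data. arXiv:2407.06783.
15. C. Holtz, P. Chen, A. Cloninger, C.-K. Cheng, G. Mishne. Semi-supervised Laplace learning on Stiefel manifolds. arXiv:2308.00142.
16. F. A. Berezin, L. D. Faddeev. A remark on Schrödinger's equation with a singular potential. Soviet Math. Dokl. 2, 1961.
17. S. Albeverio, F. Gesztesy, R. Høegh-Krohn, H. Holden. *Solvable Models in Quantum Mechanics.* Springer, 1988.
18. Y. Colin de Verdière. Pseudo-laplaciens I. Ann. Inst. Fourier 32, 1982.
19. M. Murugan, L. Saloff-Coste. Harnack inequalities and Gaussian estimates for random walks on metric measure spaces. arXiv:1506.07539.
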